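# Unsupervised Learning From Fewer Measurements Than the Model Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-dimensional signal model can be learned from finitely many incomplete operators when each takes $m>k$ measurements. Yet a subspace of any dimension can be learned with $m=1$. We ask which other smooth models can be learned with $m<k$. We show that a typical one cannot be learned by any finite family of operators, even a family designed for it, and that this impossibility ends at $m=k$. For $m<k/2$ and generic operators, we determine what can be learned about every smooth model. Up to boundary and singular points, the measurement distributions reveal only two things about the support: its projections and the polynomial equations it satisfies. In particular, the data can confine the signals to a $k$-dimensional set if and only if the model lies in a $k$-dimensional algebraic set. We also find the exact number of generic rank-one operators needed to learn an algebraic hypersurface.

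## 1 Introduction

In unsupervised learning for inverse problems, signals $x_i$ are drawn from an unknown distribution $\mu$ with support $\mathcal X\subset\mathbb R^n$, and the learner sees only

$$y_i=A_{g_i}x_i,\qquad g_i\in\{1,\dots,G\},$$

where the operators $A_g\in\mathbb R^{m\times n}$ are known and assigned independently of the signals. Tachella, Chen and Davies [1] proved that a $k$-dimensional model $\mathcal X$ is identified by almost every family of operators if $m>k+n/G$. Their necessary condition, $m\ge n/G$, does not involve $k$.

Their argument uses only the measurement sets $A_g\mathcal X$. If $m\le k$ and the model is smooth, these sets generically have interior and cannot locate it. However, a learner such as AmbientGAN [5] fits the measurement *distributions*, which carry more information. As noted in [1], they determine a subspace even when $m=1$, because they determine the covariance [4]. This raises two questions.

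**Q1. Typical models.** Can enough well-chosen operators make up for having $m<k$?

**Q2. Exceptional models.** Which models can be learned far below their dimension, and what can be learned about the others?

Our contributions are the following.

- For a residual set of smooth models, every finite family of operators with $m<k$ fails (Theorem 3.1). This includes inpainting masks and Fourier operators. At $m=k$, a nonempty open set of models can be learned.
- For $m<k/2$ and every smooth model, we describe the signals that the data cannot rule out. They fill the Zariski closure of the model, within the region allowed by the measurement sets (Theorem 4.2). If the model satisfies no polynomial equation, its data coincide with those of a distribution with a density on $\mathbb R^n$. The restriction $m<k/2$ cannot be weakened to $m<k$.
- For $n\ge4$, a smooth compact connected hypersurface defined by an irreducible polynomial of degree $d$ needs exactly $\binom{n+2d-1}{2d}$ generic rank-one operators (Theorem 4.4).

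### 1.1 Related Work

**Model Identification.** The sufficient condition of [1] is also the one given in [2] and in the recent survey [3]. It does not apply when $m\le k$. Algebraic models have been used for matrix completion [6], where algebraicity is an assumption. Here it is a consequence of identifiability.

**Measures and Their Projections.** Finitely many projections cannot determine all distributions [9]. They can determine finitely supported measures [7, 8], certain finite mixtures [10] and low-rank measures [11]. Certifying uniqueness by a sum of functions of the projections is a classical idea in tomography [12], and our positive results are of this kind. Our main results go in the other direction. The usual counterexamples perturb a full-dimensional density or build a special pair of measures. We must move mass off a prescribed lower-dimensional support while keeping the measure nonnegative. We know of no earlier characterization of when this is possible.

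**Ridge Functions and Webs.** Boman [13] studied the range of finitely many projections on Euclidean domains. Identities $\sum_g f_g(A_gx)=0$ on a manifold are abelian relations in the sense of web geometry, whose algebraization theorems assume that there are many such relations [14]. We show that generic operators with $m<k/2$ admit only polynomial ones. Three ideas in the proofs are borrowed. We differentiate a relation with respect to generic parameters, as in Terracini's lemma. We solve underdetermined equations by differential operators, following Gromov [15, §2.3.8]. We also use a Newton-type expansion modelled on Kergin interpolation [16].

## 2 Model Identification Preliminaries

Smooth means $C^\infty$, $\dim$ is Hausdorff dimension, and $\#$ denotes push-forward. We take $G\ge2$, write $A=(A_1,\dots,A_G)$, and work with smooth generative models.

**A1.** The latent space $\overline M$ is a compact connected smooth manifold of dimension $k<n$, possibly with boundary, with interior $M$. The generator $\phi:\overline M\to\mathbb R^n$ is a smooth immersion. We have $\mathcal X=\phi(\overline M)$ and $\mu=\phi_\#\rho$, where the probability measure $\rho$ has a smooth positive density on $M$.

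Write $\sigma\sim\sigma'$ if $A_{g\#}\sigma=A_{g\#}\sigma'$ for all $g$. An *alias* is a probability measure $\nu\sim\mu$. No amount of data distinguishes an alias from $\mu$. Define

$$\hat{\mathcal X}=\bigcap_g A_g^{-1}(A_g\mathcal X),\qquad \tilde{\mathcal X}=\bigcup_{\nu\text{ alias}}\operatorname{supp}\nu .$$

Then $\mathcal X\subseteq\tilde{\mathcal X}\subseteq\hat{\mathcal X}$. The set $\tilde{\mathcal X}$ is closed, because countable mixtures of aliases are aliases. In [1], identification means $\hat{\mathcal X}=\mathcal X$. We allow the learner to use the full distributions, and call the model *identifiable* if $\tilde{\mathcal X}=\mathcal X$.

A *ridge sum* is a function $F(x)=\sum_gf_g(A_gx)$ with smooth $f_g$. Two compactly supported measures satisfy $\sigma\sim\sigma'$ exactly when they give the same integral to every ridge sum. Hence a nonnegative ridge sum that vanishes on $\mathcal X$ also vanishes on $\tilde{\mathcal X}$.

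Let $C_c^\infty(W)$ denote the signed measures with smooth compactly supported density on $W$. We construct aliases through the implication

$$\sigma\ge0,\quad \sigma\sim\phi_\#h,\quad h\in C_c^\infty(M)\quad\Longrightarrow\quad\operatorname{supp}\sigma\subseteq\tilde{\mathcal X}.\tag{1}$$

It holds because $\phi_\#(\rho-\epsilon h)+\epsilon\sigma$ is an alias for small $\epsilon>0$.

## 3 Uniqueness of Typical Models?

The answer to Q1 is no. Give the space of generators the $C^\infty$ topology. A subset is *residual* if it contains a countable intersection of open dense sets.

**Theorem 3.1.** *There is a residual set of generators with the following property. For every $\rho$, every $m<k$, every $G$ and every $A_1,\dots,A_G\in\mathbb R^{m\times n}$, the set $\tilde{\mathcal X}$ contains an open subset of $\mathbb R^n$ whose closure contains $\mathcal X$. This remains true if only aliases whose support has box-counting dimension $k$ are allowed.*

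The proof is in Appendix A.1. The operators may depend on $\mu$ and need not be generic. The next result shows that the range $m<k$ is sharp.

**Proposition 3.2.** *Write $x=(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$, and use the $2(n-k)+1$ operators $x\mapsto u$ and $x\mapsto u\pm w_ie_1$, for which $m=k$. If $\|w-w'\|\le\|u-u'\|$ for all pairs of points of $\mathcal X$, then $\mu$ is its only alias.*

*Proof.* Fix $i$ and condition on $(u_2,\dots,u_k)$, which every operator measures. Under $\mu$, the variables $P=u_1+w_i$ and $Q=u_1-w_i$ are then monotonically coupled. The data give the conditional laws of $P$, $Q$ and $P+Q$, hence the conditional mean of $PQ$. The monotone coupling is the only coupling that maximizes this mean [19, Ch. 2]. Thus all aliases give the same law to $(u,w_i)$. Under this law $w_i$ is a function of $u$, so all aliases equal $\mu$. ∎

The hypothesis holds for every generator on a ball that is $C^1$-close to $z\mapsto(z,0)$.

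## 4 Uniqueness of Algebraic Models

We now turn to Q2. Let $Z$ be the real Zariski closure of $\mathcal X$, that is, the common zero set of all polynomials vanishing on $\mathcal X$. Let $Z^\circ$ be the set of points near which $Z$ is a smooth manifold of dimension at least $m$. We begin with an example.

**Two one-layer generators.** Let $C\in\mathbb R^{n\times k}$ have rank $k$, and let $z$ range over a ball. For $\phi(z)=Cz$, the set $Z$ is the range of $C$, and it can be read from the covariance. Now take $\phi(z)=\tanh(Cz)$, where the rows $c_i$ of $C$ are linearly independent over $\mathbb Q$. The functions $e^{2c_i^\top z}$ are algebraically independent, so $Z=\mathbb R^n$. No polynomial detects that this model is low-dimensional. The question is whether some other statistic does.

The standard moment argument shows that polynomial equations can always be learned.

**Proposition 4.1.** *Suppose $Z$ is defined by polynomials $p_1,\dots,p_r$ of degree at most $d$. If $mG\ge\binom{n+2d-1}{2d}$, then $\tilde{\mathcal X}\subseteq Z\cap\hat{\mathcal X}$ for almost every $A$.*

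*Proof.* The $e$-th powers of linear forms span the homogeneous polynomials of degree $e$. Hence almost every choice of $\binom{n+e-1}{e}$ of them is a basis. Applying this to the rows of the operators, every polynomial of degree at most $2d$ is a ridge sum. In particular, so is $\sum_ip_i^2$. ∎

Our main theorem says that essentially nothing more can be learned.

**Theorem 4.2.** *Assume A1 and $m<k/2$. For every $G$ and almost every $A$:*

1. *$Z^\circ\cap\operatorname{int}\hat{\mathcal X}\subseteq\tilde{\mathcal X}$, and $\dim\tilde{\mathcal X}\ge\dim Z$.*
2. *Almost every point of $M$ has a neighbourhood $B$ with the following property. Every generator $\psi$ that takes values in $Z$, equals $\phi$ outside $B$, and is sufficiently close to $\phi$ produces an alias $\psi_\#\rho'$, for some smooth positive $\rho'$.*
3. *If $Z=\mathbb R^n$, some alias has a Lebesgue density on $\mathbb R^n$.*

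The proof is in Appendix A.2. Combining it with Proposition 4.1 answers Q2.

**Corollary 4.3.** *Assume A1 and $m<k/2$. For all sufficiently large $G$ and almost every $A$,*

$$Z^\circ\cap\operatorname{int}\hat{\mathcal X}\ \subseteq\ \tilde{\mathcal X}\ \subseteq\ Z\cap\hat{\mathcal X},\qquad \dim\tilde{\mathcal X}=\dim Z .$$

*Finitely many generic operators can confine the signals to a $k$-dimensional set if and only if $\mathcal X$ lies in a $k$-dimensional algebraic set.*

Part 2 shows that knowing the latent space does not help when the latent density is unknown. For the $\tanh$ model, every small deformation of a suitable patch fits the data exactly. By part 3, the data do not even reveal that the model is low-dimensional.

**Number of operators.** For hypersurfaces and rank-one operators, the count in Proposition 4.1 is exact.

**Theorem 4.4.** *Let $n\ge4$ and $m=1$. Let $p$ be an irreducible real polynomial of degree $d$ whose zero set $\mathcal X$ is nonempty, compact and connected, with $\nabla p\neq0$ on $\mathcal X$. Let $\mu$ have a smooth positive density on $\mathcal X$. For almost every $A$, the model is identifiable if and only if*

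$$G\ge\binom{n+2d-1}{2d}.$$

The proof is in Appendix A.3. For example, a sphere needs $\binom{n+3}{4}$ operators.

**Models with $m$ close to $k$.** Theorem 4.2 does not extend to all $m<k$, because transcendental equations can become learnable.

**Proposition 4.5.** *Let $n=k+1$ and $\phi(z)=(z_1,e^{z_1},z_2,\dots,z_k)$ on a ball, so that $Z=\mathbb R^n$. If $5n/6\le m<n$ and $G\ge6$, then $\tilde{\mathcal X}\subseteq\{x_2=e^{x_1}\}$ for almost every $A$.*

*Proof.* Since $6(n-m)\le n$, the nullspaces of $A_1,\dots,A_6$ are linearly independent for almost every $A$. A linear functional can therefore be prescribed freely on each of them. Writing $E_g$ for the row space of $A_g$, we obtain a vector $\xi$ with

$$\xi+2e_1\in E_1,\qquad \xi+e_1\in E_2\cap E_3,\qquad \xi\in E_4\cap E_5\cap E_6 .$$

In coordinates adapted to the nullspaces, a monomial of degree $j$ is constant along at least one of any $j+1$ of them. Thus $x_2$ is a sum of functions of $A_2x$ and $A_3x$, and $x_2^2$ is a sum of functions of $A_4x$, $A_5x$ and $A_6x$. Expanding the square shows that $e^{\xi^\top x}(e^{x_1}-x_2)^2$ is a ridge sum. It is nonnegative and vanishes on $\mathcal X$. ∎

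This applies, for instance, to $m=10$ and $k=11$.

**Noisy measurements.** Suppose the noise is additive and independent, with known law and nowhere zero characteristic function. Then noisy and clean measurement distributions determine each other [1]. The aliases are unchanged, so all our results carry over.

## 5 Limitations

We do not know whether the last assertion of Corollary 4.3 holds for $k/2\le m<5(k+1)/6$. In the range $k/2\le m<k$, our impossibility result covers typical models rather than all non-algebraic ones. At $m=k$ we give only a sufficient condition. The main theorems require smooth models. They do not rule out learning within a known parametric family, and they do not address sample complexity.

## 6 Conclusions

The dependence on $k$ in the bound of [1] is unavoidable for typical smooth models, even with unlimited samples and tailored operators. Subspaces escape it because they are algebraic. Below half the model dimension, algebraic structure is the only way for generic operators to identify a smooth model.

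## Appendix A Proofs

Put $a_g=A_g\circ\phi$. Differential operators are linear with smooth coefficients. The transpose $L^*$ acts on $C_c^\infty$ by $\int q\,L^*h=\int(Lq)\,h$.

Both main proofs use the same matrix. Let $x:\mathbb R^k\to\mathbb R^n$ be a polynomial map of degree at most $N$ with $x(0)=0$. For a tuple $f=(f_1,\dots,f_G)$ of polynomials of degree at most $N$ on $\mathbb R^m$, set

$$T_N(A,x)f=\sum_gf_g(A_gx(t))\quad\text{truncated at degree }N\text{ in }t.$$

The entries of $T_N$ are integer polynomials in $A$ and the coefficients of $x$. In a chart of $M$, let $x_z$ be the degree-$N$ Taylor polynomial of $t\mapsto\phi(z+t)-\phi(z)$. The kernel of $T_N(A,x_z)$ does not depend on the chart.

A smooth family of matrices $T$ of constant rank has a smooth pseudo-inverse $T^\dagger$. In particular, each kernel vector extends to a smooth family of kernel vectors.

**Lemma A.1.** *Suppose $T_N(A,x_z)$ has constant rank for $z$ in an open subset $W$ of a chart, and a linear functional $\ell$ vanishes on all these kernels. Then there is a differential operator $L$ on $W$ such that, for all smooth $f_g$,*

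$$L\Big(\sum_gf_g\circ a_g\Big)(z)=\ell(f^z),$$

*where $f_g^z$ is the degree-$N$ Taylor polynomial of $y\mapsto f_g(a_g(z)+y)$.*

*Proof.* With $T=T_N(A,x_z)$ we have $\ell=\ell T^\dagger T$. Moreover, $Tf^z$ is the Taylor polynomial of $\sum_g f_g\circ a_g$ at $z$. ∎

### A.1 Proof of Theorem 3.1

**The residual set.** Fix a dense sequence of distinct points $z_i\in M$, and a chart at each. Consider the generators whose Taylor coefficients at all the $z_i$ are jointly algebraically independent over $\mathbb Q$. Any finite set of these coefficients can be perturbed freely. Hence each nonzero rational polynomial in them is nonzero on an open dense set, and these generators form a residual set.

Fix such a generator $\phi$ and any $A$. Since $m<k$, we can choose $N$ with

$$\binom{N+k}{k}>G\binom{N+m}{m}.$$

Then $T_N$ is never surjective. Call $z$ *good* if $x_z$ maximizes the rank of $T_N(A,\cdot)$ and $\operatorname{rank}A_g\,d\phi(z)=\operatorname{rank}A_g$ for all $g$. Good points form an open set.

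A product of minors gives a nonzero polynomial $P$ over the field $\mathbb Q(A)$ such that $z$ is good whenever $P(x_z)\ne0$. Suppose $P(x_{z_i})=0$ for $s$ indices, and let $c$ be the number of coefficients of each $x_{z_i}$. The field generated by $A$ and these $sc$ coefficients has transcendence degree at least $sc$ and at most $Gmn+s(c-1)$. Thus $s\le Gmn$, and good points are dense.

It remains to show that a neighbourhood of $\phi(z)$ lies in $\tilde{\mathcal X}$ when $z$ is good.

**The values of a ridge sum on the model determine its derivatives there.** Let $z$ be good, $T=T_N(A,x_z)$, $f\in\ker T$ and $F=\sum_g f_g\circ A_g$. Perturb $x_z$ to $x_z+\epsilon q\,e_i$, where $q$ is any polynomial of degree at most $N$ with $q(0)=0$. The rank is constant for small $\epsilon$, so $f$ extends to a smooth family of kernel vectors. Differentiating at $\epsilon=0$ gives

$$q\cdot(\partial_iF)\circ x_z\in\operatorname{im}T,$$

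with products truncated at degree $N$. If $\partial_iF(0)\ne0$, the second factor is invertible among truncated polynomials. Then $\operatorname{im}T$ contains everything that vanishes at $0$. It also contains the constants, so $T$ is surjective, a contradiction. Hence $\nabla F(0)=0$.

By Lemma A.1, on a neighbourhood $W$ of $z$ there are operators $L_i$ with $(\partial_iF)\circ\phi=L_i(F\circ\phi)$ for every ridge sum $F$. Derivatives of ridge sums are ridge sums, so iteration gives operators $L_\beta$ with

$$(\partial^\beta F)\circ\phi=L_\beta(F\circ\phi)\quad\text{on }W.\tag{2}$$

**These derivatives determine its values nearby.** Since $z$ is good, $\ker A_g$ contains a complement of $\operatorname{im}d\phi(z)$. The inverse function theorem gives a smooth map $r_g$ from a neighbourhood of $\phi(z)$ to $W$ such that $x-\phi(r_g(x))\in\ker A_g$, and $r_g(\phi(t))=t$ for $t$ near $z$. For $x$ near $\phi(z)$ and $s\in[0,1]^G$, define

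$$x^1=x,\qquad t_g=r_g(x^g),\qquad w_g=x^g-\phi(t_g),\qquad x^{g+1}=\phi(t_g)+s_gw_g .$$

Here $t_g$ and $w_g$ depend only on $x,s_1,\dots,s_{g-1}$. The fundamental theorem of calculus gives

$$\nabla^{g-1}F(x^g)[w_1,\dots,w_{g-1}]=\nabla^{g-1}F(\phi(t_g))[w_1,\dots,w_{g-1}]+\int_0^1\nabla^gF(x^{g+1})[w_1,\dots,w_g]\,ds_g .$$

For a ridge sum, $\nabla^GF[w_1,\dots,w_G]=0$, because $w_g\in\ker A_g$. Therefore

$$F(x)=\sum_{g=1}^G\int_{[0,1]^G}\nabla^{g-1}F(\phi(t_g))[w_1,\dots,w_{g-1}]\,ds.\tag{3}$$

**The aliases.** Let $\eta\in C_c^\infty(W)$ be nonnegative, positive at $z$, and supported close to $z$. Put $\sigma_v=(\phi+v)_\#\eta$ for $v\in\mathbb R^n$. The maps $t\mapsto t_g(\phi(t)+v,s)$ are the identity when $v=0$. For small $v$ they are therefore diffeomorphisms from a neighbourhood of $\operatorname{supp}\eta$ into $W$, for all $s$, and they depend smoothly on $s$.

Integrating (3) against $\sigma_v$ and changing variables gives $h_\beta\in C_c^\infty(W)$, independent of $F$, with

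$$\int F\,d\sigma_v=\sum_{|\beta|<G}\int\big((\partial^\beta F)\circ\phi\big)\,h_\beta=\int(F\circ\phi)\sum_\beta L_\beta^*h_\beta .$$

The last step uses (2). By (1), $\phi(z)+v\in\tilde{\mathcal X}$. The alias constructed in (1) has support $\mathcal X\cup\operatorname{supp}\sigma_v$, which has box-counting dimension $k$. ∎

### A.2 Proof of Theorem 4.2

The model is now fixed, so we perturb an operator instead. Since $k-m>m$, we can fix $D$ with

$$\binom{D+k-m}{D}>G\binom{D+m}{D}.\tag{4}$$

Let $U\subseteq M$ be the open set where $(a_g,a_l):M\to\mathbb R^{2m}$ is a submersion for all $g\ne l$. We need two lemmas.

**Lemma A.2.** *For almost every $A$, the set $U$ is connected and has full measure. Moreover, for each $g$ there is an open dense set $U_g\subseteq U$, near each point of which there are differential operators $L_{g,\alpha}$, $|\alpha|=D$, with*

$$L_{g,\alpha}\Big(\sum_lf_l\circ a_l\Big)=(\partial^\alpha f_g)\circ a_g\quad\text{for all smooth }f_1,\dots,f_G.\tag{5}$$

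*Proof.* **Connectedness.** Since $d\phi$ is injective, the map $(z,A)\mapsto d(a_g,a_l)(z)$ is, in charts, a submersion onto the $2m\times k$ matrices. The rank-deficient matrices form finitely many submanifolds of codimension at least $k-2m+1\ge2$. By parametric transversality, for almost every $A$ the closed set $M\setminus U$ is a countable union of submanifolds of codimension at least $2$. It therefore has measure zero, and paths can be perturbed to avoid it.

**Constant rank.** The function $z\mapsto\max_A\operatorname{rank}T_D(A,x_z)$ is bounded, integer-valued and lower semicontinuous. It is thus locally constant on an open dense set. Choose a countable dense subset of that set. Almost every $A$ attains the maximum at all the chosen points. For such $A$, lower semicontinuity gives an open dense set $\Omega\subseteq U$ of points $z$ such that the rank is constant near $(z,A)$, jointly in both variables.

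**A missing degree.** Fix $z\in\Omega$ and take $g=1$. We claim there is $j\in\{1,\dots,D\}$ such that the homogeneous part $f_{1,j}$ of $f_1$ vanishes for every $f\in\ker T_D(A,x_z)$.

Write $x=\phi-\phi(z)$, and let $S$ be the $(k-m)$-dimensional fibre $\{A_1x=0\}$ near $z$. Let $J$ be the space of Taylor expansions to order $D$ at $z$ of functions on $S$. By (4), some nonzero functional $\lambda$ on $J$ annihilates all polynomials in $A_lx$, for each $l\ge2$. In particular, it annihilates the constants.

As $x$ immerses $S$, the powers $(b^\top x)^i$ with $b\in\mathbb R^n$ and $i\le D$ span $J$. Let $j\ge1$ be the least exponent for which $\lambda((b^\top x)^j)\ne0$ for some $b$, and fix that $b$.

Given $u\in\mathbb R^m$, replace $A_1$ by $A_1+\epsilon ub^\top$. Extend $f$ to a smooth family $f^\epsilon$ of kernel vectors. On $S$, the perturbed operator sends $x$ to $\epsilon(b^\top x)u$. Restrict the relation satisfied by $f^\epsilon$ to $S$ and apply $\lambda$. The terms with $l\ge2$ disappear, leaving

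$$0=\sum_{i=j}^D\epsilon^i\,f^\epsilon_{1,i}(u)\,\lambda\big((b^\top x)^i\big).$$

Dividing by $\epsilon^j$ and letting $\epsilon\to0$ gives $f_{1,j}(u)=0$. Since $u$ was arbitrary, the claim follows.

**The operators.** Let $\Omega_j$ be the set of points where the claim holds with exponent $j$. The kernel varies continuously on $\Omega$, so these finitely many sets are closed in $\Omega$. They cover $\Omega$, so the union $U_1$ of their interiors is dense.

Near an interior point of $\Omega_j$, Lemma A.1 gives (5) for $|\alpha|=j$. Composing with vector fields that lift the coordinate derivatives through the submersion $a_1$ raises the order to $D$. The same argument applies to every $g$. ∎

The second lemma shows that polynomials are the only obstruction to reproducing given measurements on the model. For a nonempty connected open set $W\subseteq U$, the sets $V_g=a_g(W)$ are open and connected. Let $\mathcal K(W)$ be the finite-dimensional space of ridge sums that vanish on $\phi(W)$ and have polynomial $f_g$ of degree less than $D$.

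**Lemma A.3.** *Let $A$ be as in Lemma A.2. Let $\sigma$ be a compactly supported signed measure that annihilates $\mathcal K(W)$, with $A_{g\#}\sigma\in C_c^\infty(V_g)$ for all $g$. Then $\sigma\sim\phi_\#h$ for some $h\in C_c^\infty(W)$.*

*If the projections of $\sigma$ tend to zero in $C^\infty$, with supports in fixed compact subsets of the $V_g$, then $h$ can be chosen to tend to zero in $C^\infty$, with support in a fixed compact subset of $W$.*

*Proof.* Call a tuple $(\tau_g)_g$ *realizable* if it equals $(a_{g\#}h)_g$ for some $h\in C_c^\infty(W)$. Call $\tau$ *realizable in slot $g$* if the tuple with $\tau$ in position $g$ and zeros elsewhere is realizable.

**Step 1: localization.** Let $V\subseteq\mathbb R^m$ be open and connected, and let $\tau\in C_c^\infty(V)$ have zero moments of all orders below $D$. Then

$$\tau=\sum_{|\alpha|=D}\partial^\alpha\theta_\alpha\quad\text{with }\theta_\alpha\in C_c^\infty(V).\tag{6}$$

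For $D=1$, this is the standard fact that a test function of integral zero is a compactly supported divergence. For general $D$, fix $\eta\in C_c^\infty(V)$ of integral one. Iterating the case $D=1$ gives (6) up to a term $p(\partial)\eta$ with $\deg p<D$. The moment conditions force $p=0$, as one sees from its terms of lowest degree.

Call $y\in V_g$ *free* if it has a neighbourhood $B\subseteq V_g$ such that $\partial^\alpha\theta$ is realizable in slot $g$ for all $\theta\in C_c^\infty(B)$ and $|\alpha|=D$. If all points of $V$ are free, then (6) and a partition of unity show that $\tau$ is realizable in slot $g$.

**Step 2: free points are dense.** Let $z\in W\cap U_g$, and let $\theta$ be supported near $a_g(z)$. Choose $\tilde\theta\in C_c^\infty(W)$ supported near $z$ with $a_{g\#}\tilde\theta=\theta$. Put $h=(-1)^DL_{g,\alpha}^*\tilde\theta$. By (5),

$$\int\Big(\sum_lf_l\circ a_l\Big)h=(-1)^D\int(\partial^\alpha f_g)\,\theta=\int f_g\,\partial^\alpha\theta .$$

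So $a_g(z)$ is free. Free points therefore form an open dense subset of $V_g$.

**Step 3: all points are free.** Take $y\in V_1$, the other slots being alike. On the fibre $W\cap a_1^{-1}(y)$, every $a_g$ with $g\ge2$ is a submersion, hence an open map. By Step 2, the fibre contains a point $z$ such that $a_g(z)$ is free for all $g\ge2$. Choose balls $B_g$ of free points around these images. Then choose a coordinate box $W_0=B\times B'\subseteq W$ around $z$ in which $a_1$ is the first projection and $a_g(W_0)\subseteq B_g$ for $g\ge2$.

Let $\tau=\partial^\alpha\theta$ with $\theta\in C_c^\infty(B)$ and $|\alpha|=D$. Consider

$$H=\{h\in C_c^\infty(W_0):a_{1\#}h=\tau\},\qquad Q=\Big\{\sum_{g\ge2}f_g\circ a_g:\ f_g\text{ polynomial},\ \deg f_g<D\Big\}.$$

We claim that some $h\in H$ annihilates $Q$. Otherwise the image of the nonempty affine space $H$ in the finite-dimensional space $Q^*$ misses zero. Then some $q\in Q$ has $\int qh=1$ for all $h\in H$.

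This $q$ annihilates every element of $C_c^\infty(W_0)$ with zero push-forward under $a_1$, including all derivatives in the $B'$ directions. Hence $q=f_1\circ a_1$ on $W_0$, with $f_1$ smooth on $B$. Applying (5) to $f_1\circ a_1-q=0$ on the dense set $U_1\cap W_0$ gives $\partial^\alpha f_1=0$ on $B$. For $h\in H$ we get $1=\int qh=\int f_1\,\partial^\alpha\theta=0$, a contradiction.

For the $h$ given by the claim and $g\ge2$, the measure $a_{g\#}h\in C_c^\infty(B_g)$ has zero moments below order $D$. By Step 1 it is realizable in slot $g$. Subtracting these realizations from $h$ realizes $\tau$ in slot $1$. So $y$ is free.

**Step 4: matching moments.** Call a tuple $(\tau_g)\in\prod_gC_c^\infty(V_g)$ *compatible* if $\sum_g\int f_g\tau_g=0$ whenever the $f_g$ are polynomials of degree below $D$ with $\sum_gf_g\circ a_g=0$ on $W$. The projections of $\sigma$ are compatible.

For a compatible tuple and polynomials $f_g$ of degree below $D$, the rule $\sum_g f_g\circ a_g\mapsto\sum_g\int f_g\tau_g$ defines a functional on a finite-dimensional space of smooth functions on $W$. It is represented by some $h_0\in C_c^\infty(W)$. Each $\tau_g-a_{g\#}h_0$ then has zero moments below order $D$. By Steps 1 and 3, the tuple is realizable.

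**Step 5: continuity.** The compatible tuples supported in given compact sets form a Fréchet space $\mathcal F$. Exhaust $W$ by compact sets $K_i$. Let $\mathcal E_i$ be the Fréchet space of those $h\in C_c^\infty(W)$ supported in $K_i$ whose tuple lies in $\mathcal F$. The images of the $\mathcal E_i$ cover $\mathcal F$, so one of them is non-meagre. A continuous linear map of Fréchet spaces with non-meagre image is onto and open [18, Thm. 2.11]. This proves the last assertion. ∎

We now prove the three parts of Theorem 4.2.

*Part 1.* Take $W=U$, so that $V_g$ is dense in $A_g\mathcal X$ and $\mathcal K(U)$ vanishes on $Z$. For almost every $A$, all the maps $A_g|_{Z^\circ}$ are submersions at the points of a fixed countable dense subset of $Z^\circ$, and hence on an open dense subset.

Let $v\in Z^\circ\cap\operatorname{int}\hat{\mathcal X}$. Every neighbourhood of $v$ contains a nonempty open piece $Y\subseteq\hat{\mathcal X}$ of $Z^\circ$ on which all the $A_g$ are submersions. Each $A_gY$ is open and lies in $\overline{V_g}$, so $Y\cap A_g^{-1}V_g$ is open and dense in $Y$. Let $\sigma\ne0$ be a nonnegative smooth bump on $Y$, supported in the intersection of these sets. Lemma A.3 and (1) give $\operatorname{supp}\sigma\subseteq\tilde{\mathcal X}$. As $\tilde{\mathcal X}$ is closed, it contains $v$.

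Outside an algebraic subset of smaller dimension, $Z$ is a manifold of dimension $\dim Z$ [17, §3.3]. That subset cannot contain $\phi(U)$, which is dense in $\mathcal X$. Since $\phi(U)\subseteq\operatorname{int}\hat{\mathcal X}$, we conclude that $\dim\tilde{\mathcal X}\ge\dim Z$.

*Part 2.* Let $z\in U$, let $K\subset U$ be a small closed coordinate ball around $z$, and put $W=U\setminus K$. This set is connected because $k\ge2$. For small $K$ it has two further properties.

- We have $a_g(K)\subseteq a_g(W)$. Indeed, the fibre of $a_g$ through $z$ contains another point of $U$, and $a_g$ is open near that point.
- The space $\mathcal K(W)$ vanishes on $Z$. Indeed, these finite-dimensional spaces decrease as $K$ shrinks. They stabilize at a space that vanishes on $\phi(U\setminus\{z\})$, and hence on $Z$.

Let $B$ be a smaller concentric ball. Take a smooth cutoff $\chi$ equal to $1$ on $B$ and supported in $K$. For $\psi$ as in the statement, the measure

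$$\sigma=\phi_\#\rho-\psi_\#\rho=\phi_\#(\chi\rho)-\psi_\#(\chi\rho)$$

is supported on $Z$. As $\psi\to\phi$, the maps $A_g\psi$ are submersions on $K$ converging to $a_g$. So the projections of $\sigma$ tend to zero in $C^\infty$, within fixed compact subsets of the $V_g$.

For $\psi$ close to $\phi$, Lemma A.3 gives $h\in C_c^\infty(W)$ with $\phi_\#h\sim\sigma$ and $|h|<\rho$. Since $\psi=\phi$ on $W$,

$$\psi_\#(\rho+h)=\psi_\#\rho+\phi_\#h\sim\mu .$$

*Part 3.* Here $\mathcal K(U)=\{0\}$. Since $U$ has full measure, we can choose $\eta\in C_c^\infty(U)$ with $0\le\eta\le\frac23\rho$ and with at least half the mass of $\rho$. Let $\nu_1$ be the convolution of $\phi_\#\eta$ with a mollifier on $\mathbb R^n$. As the mollifier shrinks, the projections of $\phi_\#\eta-\nu_1$ tend to zero in $C^\infty$, within fixed compact subsets of the sets $a_g(U)$.

For a narrow mollifier, Lemma A.3 gives $h$ with $\phi_\#h\sim\phi_\#\eta-\nu_1$ and $\rho_1=\rho-\eta+h>0$. Thus $\mu\sim\nu_1+\phi_\#\rho_1$, where $\rho_1$ is smooth and positive with at most half the mass of $\rho$. Repeating the construction gives

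$$\mu\sim\nu_1+\dots+\nu_i+\phi_\#\rho_i,$$

where $\rho_i$ has mass at most $2^{-i}$. Hence $\sum_i\nu_i$ is an absolutely continuous alias. ∎

### A.3 Proof of Theorem 4.4

Sufficiency is Proposition 4.1. For necessity, suppose $G<\binom{n+2d-1}{2d}$. Since $k=n-1>2m$, Lemmas A.2 and A.3 apply, with $\phi$ the inclusion.

**No nonzero polynomial ridge sum is divisible by $p^2$.** Let $P$ be the top-degree part of $p$, and let $R_e$ be the degree-$e$ part of $\mathbb R[x]/(P^2)$. Then $\dim R_{2d}=\binom{n+2d-1}{2d}-1\ge G$. Multiplication by a linear form not dividing $P$ is injective on this quotient, so $\dim R_e\ge G$ for all $e\ge2d$.

Powers of linear forms span $R_e$. Hence, for almost every $A$, the $G$ powers $(A_gx)^e$ are linearly independent in $R_e$ for every $e\ge2d$. If a nonzero ridge sum with polynomial $f_g$ were divisible by $p^2$, its top-degree part would contradict this independence.

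**Construction of an alias.** Let $O=\bigcap_gA_g^{-1}(a_g(U))$, an open neighbourhood of $U$ in $\mathbb R^n$. The nonnegative elements of $C_c^\infty(O)$ define a convex cone in the finite-dimensional space $\mathcal K(U)^*$.

Suppose this cone is not the whole space. Then it lies in a half-space, so some nonzero $F\in\mathcal K(U)$ is nonnegative on $O$. Thus $F$ and $\nabla F$ vanish on $U$, and hence on $\mathcal X$. An irreducible real polynomial with a nonsingular real zero divides every polynomial vanishing on its zero set [17, Thm. 4.5.1]. So $F=pq$. On $\mathcal X$ we have $q\nabla p=\nabla F=0$, so $p$ also divides $q$. This contradicts the previous step.

The cone is therefore the whole space. Take any nonzero nonnegative element of $C_c^\infty(O)$, and add a nonnegative element defining the opposite functional. The sum $\sigma$ annihilates $\mathcal K(U)$. By Lemma A.3 and (1), $\tilde{\mathcal X}$ contains $\operatorname{supp}\sigma$, which has nonempty interior. Hence the model is not identifiable. ∎
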